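# Combinatorial Pure Exploration with a Maximization Oracle: Lower Bound, Matching Algorithm, and NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial pure exploration, in which a learner samples $d$ noisy arms to find the heaviest set in a large family. At high confidence the optimal sample complexity is $\Theta(\rho^*\log(1/\delta))$, where $\rho^*$ is the value of a program with one constraint per set. We determine how closely this rate can be approached using only a linear maximization oracle. Every algorithm that makes polynomially many oracle calls loses a factor $\Omega(\sqrt d)$, and we propose an algorithm that loses only $O(\sqrt d)$. More generally, the optimal factor with $(d/s)^{\Theta(s)}$ calls is $\Theta(\sqrt{d/s})$. The gap persists outside the oracle model. We construct explicit families that admit exact linear maximization in polynomial time, but for which no polynomial-time learner achieves the factor $d^{1/2-\eta}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

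## 1 Introduction

Many decisions consist of choosing a set of items, such as a route, an assignment or a spanning tree, when the value of each item is known only through noisy measurements. Combinatorial pure exploration (Chen et al., 2014) models this situation. A learner measures one item, called an arm, at a time. It must name the best feasible set with error probability at most $\delta$, using few measurements.

The family of feasible sets is usually too large to enumerate. The standard assumption is therefore that the noiseless problem is tractable: an oracle returns the best set for any given weights. An algorithm that needs nothing else can reuse any existing solver.

The statistical difficulty of the problem is well understood. The learner must collect enough evidence against every competitor of the best set, and the cheapest way to do so is described by a program with exponentially many constraints. The oracle does not directly solve this program. The competitor that is hardest to rule out need not be the second-best set, because a worse set may differ from the best one in many more arms. This paper asks whether a maximization oracle suffices for optimal exploration, and how much is lost if it does not.

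### 1.1 Related work

Chen et al. (2014) introduced the problem and gave an oracle-based algorithm. Chen et al. (2017) identified the instance complexity $\rho^*$. They proved the lower bound $\Omega(\rho^*\log(1/\delta))$ and matched it up to an additive term. Their efficient implementation requires approximate Pareto curves for two linear objectives. For regret minimization, Cuvelier et al. (2021) similarly use linear maximization under a budget constraint.

**Existing results with a maximization oracle:** Cao and Krishnamurthy (2019) gave an oracle-based algorithm that samples where the plausible sets disagree. Katz-Samuels et al. (2020) gave one whose sample complexity is, up to logarithms, $(\gamma^*+\rho^*)\log(1/\delta)$. Here $\gamma^*$ is a squared Gaussian width, which can be of order $d\rho^*$. Their inefficient algorithm needs only about $\gamma^*+\rho^*\log(1/\delta)$ samples, and they pointed out this trade-off between statistics and computation.

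For semi-bandit feedback, Jourdan et al. (2021) noted that their best-response computation is not efficient when the set of answers is combinatorial. Tzeng et al. (2023) proposed an oracle-based algorithm that is optimal in the limit $\delta\to0$, and presented it as closing the computational-statistical gap. Section 3.1 explains why a gap remains. Table 1 summarizes the bounds.

**Table 1.** The factor multiplying $\rho^*\log(1/\delta)$.

| Result | Access to the family | Factor |
|---|---|---|
| Chen et al. (2017) | enumeration or approximate Pareto curves | $O(1)$ |
| Katz-Samuels et al. (2020) | polynomially many oracle calls | $\tilde O(d)$ |
| Theorem 5 | polynomially many oracle calls | $O(\sqrt d)$ |
| Theorem 2, for every algorithm | polynomially many oracle calls | $\Omega(\sqrt d)$ |

**Contributions:** First, we prove an unconditional trade-off between oracle calls and samples, which also holds under semi-bandit feedback (Section 3). Second, we show that nearly the same gap occurs for explicitly described families unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section 3.2). Third, we give an algorithm that matches the trade-off (Section 4). To our knowledge, it is the first oracle-efficient algorithm whose factor is sublinear in $d$ for all families.

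## 2 Problem Setup

There are $d$ arms with unknown means $\theta\in[-1,1]^d$. A draw of arm $i$ returns an independent sample from $\mathcal N(\theta_i,1)$. For $w\in\mathbb R^d$ and $x\subseteq[d]$, let $w(x)=\sum_{i\in x}w_i$.

Let $\mathcal X$ be a family of at least two subsets of $[d]$. We assume that $\theta(x)$ has a unique maximizer $x^*$ in $\mathcal X$. For $x\in\mathcal X\setminus\{x^*\}$, define the symmetric difference and the gap
$$D_x=x\,\triangle\,x^*,\qquad \Delta_x=\theta(x^*)-\theta(x).$$
Let $\Delta=\min_x\Delta_x$ and $m=\max_x|D_x|\le d$.

An *oracle* for $\mathcal X$ maps each $w\in\mathbb R^d$ to some maximizer of $w(x)$ over $\mathcal X$. An algorithm receives $d$, a confidence level $\delta\le1/16$, and access to an oracle. It may randomize, and it adaptively draws arms and calls the oracle until it outputs a set. It is *$\delta$-correct* if, for every instance and every oracle, it outputs $x^*$ with probability at least $1-\delta$. We write $N$ for its number of samples and $Q$ for its number of calls.

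The complexity of an instance is
$$\rho^*=\rho^*(\mathcal X,\theta)=\inf\Big\{\sum_{i=1}^d\tau_i\;:\;\tau\in(0,\infty)^d,\ \ \sum_{i\in D_x}\frac1{\tau_i}\le\Delta_x^2\ \text{ for all }x\ne x^*\Big\}.\tag{1}$$
By the Cauchy–Schwarz inequality, every feasible $\tau$ satisfies
$$\sum_{i\in D}\tau_i\ge|D|^2/\Delta_x^2\qquad\text{for all }D\subseteq D_x.\tag{2}$$
In particular $\rho^*\ge\Delta^{-2}$. Since $\Delta_x\le|D_x|$, also $\rho^*\ge1$.

An algorithm is *oracle-efficient* if $\mathbb E[Q]$ is bounded by a polynomial in $d$, $\rho^*$ and $\log(1/\delta)$. It *has factor* $\kappa(d)$ if, on every instance,
$$\mathbb E[N]\le\kappa(d)\,\rho^*\log(1/\delta)+\mathrm{poly}(d,\rho^*)\sqrt{\log(1/\delta)}.\tag{3}$$
The remainder in (3) allows polynomials in $1/\Delta$ and terms of order $\log\log(1/\delta)$.

## 3 Sample Complexity Lower Bound

We construct an easy instance to which a difficult competitor can be added without changing the oracle's answers, except on rare queries. Planting a random set is a classical method for oracle lower bounds (see, e.g., Svitkina and Fleischer, 2011). The difficulty here is that a maximization oracle searches the whole family on every call.

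Let $h,L\ge1$ be integers and $n=h4^L$. Let $A$ and $B$ be disjoint sets of $n$ arms each. The mean vector $\theta$ is $1$ on $A$ and $0$ elsewhere. For $I\subseteq A$ and $J\subseteq B$, write $[I,J]=(A\setminus I)\cup J$. The *base family* is
$$\mathcal X_0=\{A\}\cup\big\{[I,J]\;:\;|I|\ge h,\ \ |J|\le|I|^2/h\big\}.$$
Its best set is $A$. The set $[I,J]$ has gap $|I|$ and differs from $A$ on $I\cup J$. Every competitor in $\mathcal X_0$ satisfies $\frac h2(|I|+|J|)\le|I|^2$. Hence $\tau_i=2/h$ on $A\cup B$ is feasible, and
$$\rho^*(\mathcal X_0,\theta)\le4n/h.\tag{4}$$

Given a query $w$, sort $A$ by increasing weight and $B$ by decreasing weight, breaking ties by index. Let $A_t$ and $B_t$ consist of the first $t$ arms in these orders.

**Lemma 1 (Hidden sets).** *Let $I\subseteq A$ with $|I|=2h$, and let $J\subseteq B$. Suppose that*
$$|I\cap A_{h2^L}|\le h\qquad\text{and}\qquad\sum_{j=1}^L2^{-j}\,|J\cap B_{h4^j}|\le\frac h2.\tag{5}$$
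*Then some member of $\mathcal X_0$ has weight at least $w([I,J])$.*

A base set that drops $2h$ arms of $A$ contains at most $4h$ arms of $B$. A random $J$ of size proportional to $h2^L$, however, still satisfies (5) with high probability. Ruling out such a competitor takes about $2^L$ times more samples per arm. An algorithm that cannot locate it must pay this price on all of $B$.

**Theorem 2.** *Let $s\ge128$ and $d\ge2^{19}s$ be integers. There is an instance on $d$ arms, with $\theta\in\{0,1\}^d$, $\Delta\ge1$ and $\rho^*\le d$, on which every $\delta$-correct algorithm satisfies*
$$\mathbb E[Q]\ge(d/s)^{s/192}\qquad\text{or}\qquad\mathbb E[N]\ge2^{-19}\sqrt{d/s}\;\rho^*\log(1/\delta).$$
*Consequently, every $\delta$-correct oracle-efficient algorithm has factor $\Omega(\sqrt d)$.*

The proofs of Lemma 1 and Theorem 2 are in Appendix B. We have not optimized the constants.

### 3.1 Comparison with asymptotic optimality under semi-bandit feedback

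Under semi-bandit feedback, the learner plays a member of $\mathcal X$ in each round and receives one sample from each of its arms. The instance complexity $\rho^*_{\mathrm{sb}}$ is the infimum of $\sum_xt_x$ over $t\ge0$ such that $\tau_i=\sum_{x\ni i}t_x$ satisfies the gap constraints in (1).

**Corollary 3.** *Theorem 2 holds under semi-bandit feedback, with $N$ counting rounds and $\rho^*_{\mathrm{sb}}$ as the coefficient of $\log(1/\delta)$. Up to constants, both results also hold for families whose members all have the same size.*

Optimality in the limit $\delta\to0$ at fixed $d$ is compatible with this corollary, because a budget of calls that grows with $\log(1/\delta)$ eventually exceeds $2^d$. The corollary excludes having an optimal leading term, a polynomial remainder and polynomially many calls together. Any guarantee of that form, including that reading of Tzeng et al. (2023), requires further assumptions on the family.

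### 3.2 Hardness for explicitly described families

A learner that is given the description of the family could conceivably do more than call its solver. In general this does not remove the gap. In the next theorem, a polynomial-time learner is a randomized Turing machine that reads the bits of its samples on demand. Its running time is polynomial in the input length, $\log(1/\delta)$ and the number of samples.

**Theorem 4.** *For every $\eta\in(0,1/2)$, one can associate with each Boolean formula $\varphi$ a family $\mathcal X_\varphi$ on $d=\mathrm{poly}(|\varphi|)$ arms such that the following hold.*

1. *Given $\varphi$ and a rational vector $w$, an exact maximizer of $w$ over $\mathcal X_\varphi$ can be found in deterministic polynomial time.*
2. *Given $\varphi$ and $\theta\in\{0,1\}^d$, approximating $\rho^*(\mathcal X_\varphi,\theta)$ within a factor $d^{1/2-\eta}$ is NP-hard.*
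3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner that is given $\varphi$ is $\delta$-correct with factor $d^{1/2-\eta}$ on these families.*

The proof is in Appendix C. It plants codewords that encode the satisfying assignments of $\varphi$. A planted set can beat the base family only if it violates (5), and all such codewords can be found by list decoding. Dobzinski and Vondrák (2012) used list-decodable codes in a related way, to turn value-oracle lower bounds for submodular maximization into hardness results.

## 4 Algorithms

We first describe the learning algorithm, and then the two subroutines that compute its allocation. An integer parameter $s\in[d]$ controls the number of oracle calls. Let
$$\alpha=2\sqrt{\max\{1,m/s\}}.$$
In this section, arithmetic operations and square roots have unit cost.

One oracle call maximizes any affine function of the indicator vector of $x$, subject to prescribed arms being in or out of $x$. To do this, add sufficiently large positive or negative weights to those arms. If the answer violates the prescription, no member satisfies it. Thus, for a known mean vector, $m$ can be computed with one call once $x^*$ is known, and $\Delta$ with $d$ calls.

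### 4.1 Guess, allocate and verify

Algorithm 1 guesses the best set at low confidence and then verifies the guess, as in Karnin (2016). The final test compares fresh estimates of all gaps with half of their guessed values, which takes a single oracle call.

> **Algorithm 1.** Input: $d$, $\delta$, $s$. For $k=1,2,\dots$:
>
> 1. Draw every arm $n_k=\lceil2d\,4^k(d+\log(16^kd^3))\rceil$ times. Let $\hat\theta$ be the means of these draws.
> 2. Compute a best set $\hat x$ and the smallest gap $\hat\Delta$ under $\hat\theta$. If $\hat\Delta<8\cdot2^{-k}$, go to the next round.
> 3. Compute the allocation $\tau$ of Lemma 7 for the vector $\hat\theta$.
> 4. Let $\beta_k=d+4k+\log(1/\delta)$. Draw each arm $i$ another $\lceil32\beta_k\tau_i\rceil$ times. Let $\tilde\theta$ be the means of these new draws.
> 5. If the oracle returns $\hat x$ on the query $\tilde\theta-\hat\theta/2$, output $\hat x$.

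**Theorem 5.** *Algorithm 1 is $\delta$-correct and satisfies*
$$\mathbb E[N]=O\Big(\sqrt{\max\{1,m/s\}}\;\rho^*\log(1/\delta)+\rho^*d^2(d+\log\rho^*)\Big),$$
$$\mathbb E[Q]=O\big((ed/s)^s\,d^2\log(2d)\,\log(2\rho^*)\big).$$
*It performs $\mathrm{poly}(d)$ further operations per call and per sample.*

The proof is in Appendix E. The number of calls does not depend on $\delta$.

### 4.2 Efficient computation of an allocation

In this subsection $\theta$ is any known real vector with a unique best set. We reduce program (1) to the search for a violated constraint. Komiyama et al. (2016) and Chen et al. (2017) use such a reduction, through the ellipsoid method, for exploration programs with exponentially many constraints. In our setting the search can only be done approximately.

**Lemma 6 (Approximate separation).** *Given $v\in(0,\infty)^d$, one can find with $O((ed/s)^s\log(2d))$ calls a set $y\in\mathcal X\setminus\{x^*\}$ such that*
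$$\frac{v(D_y)}{\Delta_y^2}\ge\frac1\alpha\max_{x\ne x^*}\frac{v(D_x)}{\Delta_x^2}.$$

The method guesses the $s$ heaviest arms of $D_x$, which determines $v(D_x)$ within a factor $m/s$. It then finds one set with the smallest gap and another with nearly the largest ratio $v(D_x)/\Delta_x$. The losses of these two sets multiply to $O(m/s)$, so one of them loses only the square root.

**Lemma 7 (Allocation).** *With $d^2$ applications of Lemma 6 and $O(d)$ further calls, one can compute a feasible point $\tau$ of (1) with $\sum_i\tau_i\le6\alpha\rho^*$.*

The procedure weights each arm by the square root of its accumulated contribution to the constraints found so far, much as in AdaGrad (Duchi et al., 2011). Both lemmas are proved in Appendix D.

### 4.3 Relation between the upper and lower bounds

With $s=1$, Algorithm 1 is oracle-efficient and has factor $O(\sqrt d)$, which is optimal by Theorem 2. For general $s$ in the range of Theorem 2, the two theorems agree up to a constant in the factor and a constant in the exponent of the number of calls.

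With $s=d$, Algorithm 1 uses $O(\rho^*\log(1/\delta))$ samples on the instance of Theorem 2 as soon as $\log(1/\delta)\ge d^3$. The gap is therefore caused by the limit on computation, and it appears at sample sizes polynomial in $d$. We have not optimized the additive term of Theorem 5, and we claim no improvement over earlier algorithms at constant $\delta$.

## 5 Conclusion

We determined the statistical price of exploring a combinatorial family through a maximization oracle. It is a factor $\Theta(\sqrt d)$ at high confidence, and nearly the same factor is unavoidable for some explicit families unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus some assumption beyond tractable linear maximization, such as the Pareto-curve assumption of Chen et al. (2017), is necessary for efficient optimal exploration. The optimal price at constant confidence is not determined here.

## Appendix A. Facts

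**Fact 8 (Change of measure; Kaufmann et al., 2016, Lemma 1).** Consider a sampling strategy that takes a bounded number of samples, $N_i$ of them from arm $i$. For any event $F$ determined by its run and any means $\theta,\theta'$,
$$\sum_i\mathbb E_\theta[N_i]\frac{(\theta_i-\theta_i')^2}{2}\ge\mathrm{kl}\big(\mathbb P_\theta(F),\mathbb P_{\theta'}(F)\big).$$
Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$.

**Fact 9 (Chernoff bound without replacement; Hoeffding, 1963).** If $Z$ is hypergeometric and $t\ge\mathbb E[Z]>0$, then $\mathbb P(Z\ge t)\le(e\,\mathbb E[Z]/t)^t$.

**Fact 10 (Guruswami and Sudan, 1999).** Given $M$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{kM}$ of these points, in time polynomial in $M$, $k$ and $q$.

**Fact 11 (Berlekamp, 1970; Shoup, 1990).** Over a finite field of characteristic two, one can construct an irreducible polynomial of a given degree, and find all roots of a given nonzero polynomial. Both tasks take deterministic time polynomial in the degree and the logarithm of the field size.

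## Appendix B. Proofs on the Lower Bound

**Proof of Lemma 1.** We construct a random member of $\mathcal X_0$ whose expected weight is at least $w([I,J])$. Let $r=h2^L$ and $k_j=|J\cap B_{h4^j}|$. For $0\le j<L$, put $p_j=k_{j+1}/(h4^j)$. By (5),
$$\sum_{j=0}^{L-1}p_j\le\sum_{j=0}^{L-1}2^jp_j=\frac2h\sum_{j=1}^L2^{-j}k_j\le1.$$
Draw an index $\iota$ that equals $j$ with probability $p_j$, with the remaining probability added to $j=0$. Let $b=h4^\iota$.

We have $\mathbb E[h2^\iota]\le2h\le r$. Replacing $h2^\iota$ by $r$ with a suitable independent probability therefore gives a random integer $a$ with
$$h2^\iota\le a\le r,\qquad\mathbb E[a]=2h.$$
Let $B^+$ be the arms of $B$ with positive weight. Since $a\ge h$ and $b\le a^2/h$, the set $[A_a,B_b\cap B^+]$ belongs to $\mathcal X_0$.

First consider $A$. Let $\omega$ be the weight of its $r$-th arm. Then $w(A_a)\le w(A_h)+(a-h)\omega$. By (5), we can choose $h$ arms of $I$ outside $A_r$, and each weighs at least $\omega$. The other $h$ arms of $I$ together weigh at least $w(A_h)$. Hence
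$$\mathbb E[w(A_a)]\le w(A_h)+h\omega\le w(I).\tag{6}$$

Next consider $B$. We claim that $\mathbb E[\min\{b,t\}]\ge|J\cap B_t|$ for all $t\le n$. If $t\le h$, the left side equals $t$. If $h4^j<t\le h4^{j+1}$, it is at least $p_jh4^j=k_{j+1}\ge|J\cap B_t|$.

On $B$, the positive part $w^+$ of $w$ is a nonnegative combination of the indicators of the sets $B_t$. Since $|B_b\cap B_t|=\min\{b,t\}$, the claim gives
$$\mathbb E[w(B_b\cap B^+)]=\mathbb E[w^+(B_b)]\ge w^+(J)\ge w(J).\tag{7}$$
The lemma follows from (6), (7) and $w([I,J])=w(A)-w(I)+w(J)$. ∎

We say that a query $w$ *exposes* a set $S$ if $w(S)>\max_{x\in\mathcal X_0}w(x)$.

**Lemma 12 (Exposure is rare).** *Let $L\ge9$ and $K=h2^{L-7}$. Choose $I\subseteq A$ and $J\subseteq B$ uniformly with $|I|=2h$ and $|J|=K$. Any fixed query exposes $[I,J]$ with probability at most $p:=(L+1)2^{-hL/32}$.*

**Proof.** By Lemma 1, it suffices to bound the probability that (5) fails. The variable $|I\cap A_{h2^L}|$ has mean $2h2^{-L}$. By Fact 9, it exceeds $h$ with probability at most $(2e2^{-L})^h\le2^{-hL/2}$.

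For $1\le j\le L$, the variable $k_j=|J\cap B_{h4^j}|$ has mean $h2^{2j-L-7}$. Define
$$t_j=\frac h{16}\,2^j\big(2^{-j/2}+2^{-(L-j)/2}\big).$$
Summing two geometric series gives $\sum_j2^{-j}t_j\le6h/16<h/2$. So the second condition in (5) holds whenever $k_j\le t_j$ for all $j$. Moreover,
$$\frac{e\,\mathbb E[k_j]}{t_j}\le\frac e8\,2^{-(L-j)/2}\le2^{-(L-j+3)/2},\qquad t_j\ge\frac h{16}2^{j/2}\ge\frac h{16}\Big(1+\frac j3\Big).$$
Since $(L-j+3)(1+j/3)\ge L$, Fact 9 gives $\mathbb P(k_j>t_j)\le2^{-hL/32}$. A union bound completes the proof. ∎

For $J\subseteq B$ of size $K\ge4h$, define
$$\theta^J=\theta+\frac{4h}{K}\mathbf 1_J\in[0,1]^d.$$
If $|I|=2h$, then $[I,J]$ is heavier than $A$ by $2h$ under $\theta^J$. In any family containing $[I,J]$, a $\delta$-correct algorithm therefore outputs $A$ within a fixed number of samples with probability at most $\delta$ under $\theta^J$. This remains true if the best set under $\theta^J$ is not unique, because mean vectors with a unique best set are dense and this probability is continuous in the means.

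**Lemma 13 (Cost of an unlocated competitor).** *Consider a strategy that takes a bounded number of samples, at most $T$ of them from $B$. Let $S=[I,J]$ be a random set, independent of the run, with $|J|=K\ge4h$ and $\mathbb P(i\in J)=K/n$ for all $i\in B$. Suppose that events $F_S$ satisfy $\mathbb P_{\theta^J}(F_S)\le\delta$ for every $S$, and that $\mathbb E_S[\mathbb P_\theta(F_S)]\ge1/2$. Then*
$$T\ge\frac{nK}{32h^2}\log(1/\delta).$$

**Proof.** For every $S$, Fact 8 gives
$$\frac{8h^2}{K^2}\sum_{i\in J}\mathbb E_\theta[N_i]\ge\mathbb P_\theta(F_S)\log(1/\delta)-\log2.$$
Averaged over $S$, the left side is at most $8h^2T/(nK)$. The average of the right side is at least $\frac14\log(1/\delta)$, because $\delta\le1/16$. ∎

**Proof of Theorem 2.** Set $h=s$, and let $L$ be the largest integer with $2h4^L\le d$. Then $L\ge9$ and $d/s<8\cdot4^L$. The instance is $(\mathcal X_0,\theta)$. Any remaining arms belong to no set and do not affect $\rho^*$.

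Fix an oracle for $\mathcal X_0$. Draw $S=[I,J]$ as in Lemma 12, and note that $K\ge4h$. For $\mathcal X_0\cup\{S\}$, use the oracle that returns $S$ when it is exposed and otherwise agrees with the oracle for $\mathcal X_0$.

Let $T=8\mathbb E[N]$ and $R=8\mathbb E[Q]$, with expectations taken on $(\mathcal X_0,\theta)$. We may assume that both are finite. If $Rp>1/8$, then
$$\mathbb E[Q]\ge\frac{2^{hL/32}}{64(L+1)}\ge2^{hL/64}\ge(d/s)^{s/192}.$$
Here we used $2^{hL/64}\ge4^L\ge64(L+1)$ and $d/s\le2^{3L}$.

Suppose instead that $Rp\le1/8$. Run the algorithm with the oracle for $\mathcal X_0$, and halt it before it exceeds $T$ samples or $R$ calls. This sampling strategy does not depend on $S$. Let $F_S$ be the event that it outputs $A$ and none of its queries exposes $S$. By Markov's inequality and Lemma 12,
$$\mathbb E_S[\mathbb P_\theta(F_S)]\ge1-\tfrac18-\tfrac18-\delta-Rp\ge\tfrac12.$$
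On $F_S$, the run is also a run with the oracle for $\mathcal X_0\cup\{S\}$. Hence $\mathbb P_{\theta^J}(F_S)\le\delta$. Lemma 13 and (4) give
$$T\ge2^{L-12}\,\frac nh\log(1/\delta)\ge2^{L-14}\rho^*\log(1/\delta).$$
The sample bound follows from $\mathbb E[N]=T/8$ and $2^L>\sqrt{d/(8s)}$.

Finally, consider an oracle-efficient algorithm with factor $\kappa(d)$. Since $\rho^*\le d$ on our instances, there is a constant $b$ such that, for $\log(1/\delta)=d^b$, the remainder in (3) is at most $\log(1/\delta)$. For this $\delta$ we have $\mathbb E[Q]\le d^a$, where the constant $a\ge1$ does not depend on $s$. Take a constant $s>384a$. For $d\ge s^2$ we have $(d/s)^{s/192}>d^a$, so the first alternative fails. Hence $\kappa(d)+1\ge2^{-19}\sqrt{d/s}$ for all large $d$. ∎

**Proof of Corollary 3.** Both $A$ and $B=[A,B]$ belong to $\mathcal X_0$. Giving each of them weight $2/h$ shows that $\rho^*_{\mathrm{sb}}\le4/h$. Repeat the preceding proof with $T$ counting rounds. Every set played in the run belongs to $\mathcal X_0$, so it is also legal in $\mathcal X_0\cup\{S\}$. At most $nT$ samples come from $B$, and Lemma 13 gives
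$$T\ge\frac{K}{32h^2}\log(1/\delta)\ge2^{L-14}\rho^*_{\mathrm{sb}}\log(1/\delta).$$

To make the sizes equal, add a twin of mean zero for each arm, and include the twin in a set exactly when the arm is absent. A query $(w,w')$ to the new family is equivalent to the query $w-w'$ to the old one. The bounds on $\rho^*$ and $\rho^*_{\mathrm{sb}}$ grow by a factor of at most four. The alternatives still differ from $\theta$ only on $J$, so the rest of the proof is unchanged. ∎

## Appendix C. Proof of Theorem 4

**Construction.** Fix an integer $\mu\ge4$ with $1/(\mu+2)<\eta$. By adding unused variables, assume that $\varphi$ has $k\ge\max\{2,|\varphi|\}$ variables. Let $h$ be the smallest power of four with $h\ge\max\{(4\mu k)^4,2^{\mu+1}\}$, and set
$$n=h^{\mu+2},\qquad L=(\mu+1)\log_4h,\qquad q=\sqrt n,\qquad d=2n.$$
Then $n=h4^L$, the number $q$ is a power of two, and $d$ is polynomial in $k$. Since $\sqrt h\ge16\mu^2k^2$ and $(\log_4h)^2\le\sqrt h$, we have
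$$h>4kL^2.\tag{8}$$

Identify $B$ with $\mathbb F_q^2$. Identify a subset of $A$ with $\mathbb F_{2h}^{\mu+1}$, which is possible because $(2h)^{\mu+1}\le n$.

On $A$ we use the code of Parvaresh and Vardy (2005), in the form analyzed by Guruswami et al. (2009). Let $E\in\mathbb F_{2h}[Y]$ be irreducible of degree $k$, and let $u=\lceil h^{3/4}\rceil$. For $z\in\{0,1\}^k$, define
$$f_z=\sum_{i=1}^kz_iY^{i-1},\qquad f_{z,j}=f_z^{\,u^j}\bmod E,$$
$$I(z)=\big\{(y,f_{z,0}(y),\dots,f_{z,\mu-1}(y)):y\in\mathbb F_{2h}\big\}.$$
On $B$ we use graphs of polynomials. For $c\in\mathbb F_q$, define
$$J(z,c)=\Big\{\Big(y,\;c+\sum_{i=1}^kz_iy^i\Big):y\in\mathbb F_q\Big\}.$$
Thus $|I(z)|=2h$ and $|J(z,c)|=q\ge4h$. For fixed $z$, the sets $J(z,c)$ partition $B$. Let
$$\mathcal X_\varphi=\mathcal X_0\cup\big\{[I(z),J(z,c)]\;:\;z\text{ satisfies }\varphi,\ c\in\mathbb F_q\big\}.$$

**Proof of part 1.** A maximizer over $\mathcal X_0$ is found by sorting. For each size $a\in\{h,\dots,n\}$, remove $A_a$ and add the arms of positive weight among the first $\min\{n,\lfloor a^2/h\rfloor\}$ arms of $B$. Compare these sets with $A$.

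By Lemma 1, it remains to compute a polynomial-size list containing every pair $(z,c)$ for which (5) fails. We can then discard the assignments that do not satisfy $\varphi$ and compare weights.

Suppose that the second condition in (5) fails. Then, for some $j\in[L]$,
$$|J(z,c)\cap B_{h4^j}|>\frac{h2^j}{2L}>\sqrt{k\cdot h4^j},$$
where the last step uses (8). Applying Fact 10 to each set $B_{h4^j}$ lists all such pairs.

Suppose that the first condition fails. Let $U=A_{h2^L}\cap\mathbb F_{2h}^{\mu+1}$, so that $|I(z)\cap U|>h$. Consider polynomials $P(Y,Z_0,\dots,Z_{\mu-1})$ of degree less than $h/2$ in $Y$ and less than $u$ in each $Z_j$. They have at most $n$ coefficients, and the number of coefficients is
$$\frac h2u^\mu\ge\frac12h^{1+3\mu/4}>h^{1+(\mu+1)/2}=h2^L\ge|U|.$$
By linear algebra we find a nonzero such $P$ that vanishes on $U$. Divide $P$ by the largest power of $E(Y)$ that divides it. It still vanishes on $U$, since $E$ has no root in $\mathbb F_{2h}$.

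The polynomial $P(Y,f_{z,0}(Y),\dots,f_{z,\mu-1}(Y))$ has degree less than $h/2+\mu uk\le h$ and more than $h$ roots. It is therefore zero. Reducing modulo $E$, we see that $f_z$ is a root of
$$P^*(Z)=P(Y,Z,Z^u,\dots,Z^{u^{\mu-1}})$$
over the field $\mathbb F_{2h}[Y]/(E)$. Distinct monomials in the $Z_j$ give distinct powers of $Z$, and $E$ does not divide $P$. Hence $P^*$ is nonzero, and its degree is less than $u^\mu\le n$. By Fact 11 we can list its roots, and therefore all such $z$. Pairing each of them with every $c$ completes the list.

**Proof of part 2.** Let $\theta=\mathbf 1_A$, whose unique best set is $A$. If $\varphi$ is unsatisfiable, then $\mathcal X_\varphi=\mathcal X_0$ and $\rho^*\le4n/h$.

If $z$ satisfies $\varphi$, then (2) forces an allocation of at least $q^2/(2h)^2$ on each of the $q$ disjoint sets $J(z,c)$. Hence $\rho^*\ge nq/(4h^2)$. The ratio between the two bounds is
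$$\frac q{16h}=\frac1{16}\,n^{1/2-1/(\mu+2)}.\tag{9}$$
For large $k$, this exceeds any constant multiple of $d^{1/2-\eta}$.

**Proof of part 3.** Suppose that such a learner exists. Choose $\delta=2^{-d^b}$, with an integer constant $b$ so large that the remainder in (3) is at most $\log(1/\delta)$ whenever $\rho^*\le d$. Simulate the learner on $(\mathcal X_\varphi,\mathbf 1_A)$ for at most
$$T=40\,d^{1/2-\eta}\,\frac nh\log(1/\delta)$$
samples. This takes polynomial time. The learner reads only polynomially many bits of its Gaussian samples, and these can be generated with total variation error at most $1/100$. Let $F$ be the event that the learner outputs $A$ within this budget.

If $\varphi$ is unsatisfiable, then (3) and (4) give $\mathbb E[N]\le T/8$. Thus $\mathbb P(F)\ge7/8-\delta\ge3/4$.

If $z$ satisfies $\varphi$, take $S=[I(z),J(z,c)]$ with $c$ uniform, and take $F_S=F$. If $\mathbb P(F)\ge1/2$, Lemma 13 with $K=q$ would give $T\ge nq\log(1/\delta)/(32h^2)$. By (9), this is false for large $k$. Hence $\mathbb P(F)<1/2$.

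Repeating the simulation decides satisfiability with bounded error. ∎

## Appendix D. Proofs on the Efficient Computation

**Proof of Lemma 6.** Write $g(x)=v(D_x)/\Delta_x^2$. Both $v(D_x)$ and $\Delta_x$ are affine functions of the indicator vector of $x$. Order the arms by decreasing $v$. We collect the following candidates and return one with the largest $g$.

First, for every nonempty $H$ with $|H|\le s$, we test with one call whether $x^*\triangle H\in\mathcal X$, and keep this set if so.

Second, for every $H$ with $|H|=s$, let $\mathcal F_H$ consist of the members $x$ for which $H$ is the set of the first $s$ arms of $D_x$. This condition prescribes the membership of all arms up to the last arm of $H$, so one call optimizes an affine function over $\mathcal F_H$. Every $x\in\mathcal F_H$ satisfies
$$v(H)\le v(D_x)\le(m/s)\,v(H).\tag{10}$$
If $\mathcal F_H$ is nonempty, we keep a minimizer $y'$ of $\Delta_x$ over it. For each $\lambda=2^jv(H)/\Delta_{y'}$ with $0\le j\le\lfloor\log_2d\rfloor$, we also keep a maximizer of $v(D_x)-\lambda\Delta_x$ over it. There are at most $(ed/s)^s$ sets $H$, which gives the bound on the calls.

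Let $z$ maximize $g$. If $|D_z|\le s$, then $z$ is a candidate. Otherwise $z\in\mathcal F_H$ for some $H$, and (10) gives
$$g(y')\ge\frac{v(H)}{\Delta_z^2}=g(z)\frac{v(H)}{v(D_z)}.\tag{11}$$
Let $R=\max_{x\in\mathcal F_H}v(D_x)/\Delta_x$. By (10), $R$ lies between $v(H)/\Delta_{y'}$ and $d\,v(H)/\Delta_{y'}$. So one of the values $\lambda$ lies in $(R/2,R]$. The corresponding candidate $y$ has $v(D_y)-\lambda\Delta_y\ge0$, and therefore
$$g(y)=\frac{(v(D_y)/\Delta_y)^2}{v(D_y)}\ge\frac{(v(D_z)/\Delta_z)^2}{4(m/s)v(H)}=g(z)\frac{s\,v(D_z)}{4m\,v(H)}.\tag{12}$$
Multiplying (11) and (12) gives $g(y)g(y')\ge g(z)^2s/(4m)$. Hence $\max\{g(y),g(y')\}\ge g(z)/\alpha$. ∎

**Proof of Lemma 7.** Set $G_{0,i}=\Delta^{-2}$ for all $i$, and let $M=d^2$. Define
$$F_t=\sum_i\sqrt{G_{t,i}},\qquad\pi_{t,i}=\sqrt{G_{t,i}}/F_t.$$
For $t=0,\dots,M-1$, apply Lemma 6 with $v_i=1/\pi_{t,i}$ to obtain $y_t$, and put
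$$g_{t,i}=\frac{\mathbf 1\{i\in D_{y_t}\}}{\Delta_{y_t}^2},\qquad V_t=\sum_i\frac{g_{t,i}}{\pi_{t,i}},\qquad G_{t+1,i}=G_{t,i}+g_{t,i}.$$
Return $\tau=\alpha V_t\pi_t$ for an index $t$ that minimizes $V_t$. Lemma 6 states that $\sum_{i\in D_x}1/\pi_{t,i}\le\alpha V_t\Delta_x^2$ for all $x\ne x^*$. Thus $\tau$ is feasible, and its sum is $\alpha V_t$.

It remains to show that $\min_tV_t\le6\rho^*$. Since $g_{t,i}\le\Delta^{-2}\le G_{t,i}$,
$$F_{t+1}-F_t=\sum_i\frac{g_{t,i}}{\sqrt{G_{t+1,i}}+\sqrt{G_{t,i}}}\ge\sum_i\frac{g_{t,i}}{3\sqrt{G_{t,i}}}=\frac{V_t}{3F_t}.$$
It follows that $F_{t+1}^2-F_t^2\ge2V_t/3$, and so
$$F_M^2\ge\frac23M\min_tV_t.\tag{13}$$

On the other hand, any feasible $\tau'$ satisfies $\sum_ig_{t,i}/\tau_i'\le1$ for every $t$. By the Cauchy–Schwarz inequality,
$$F_M\le\frac d\Delta+\sum_i\Big(\sum_tg_{t,i}\Big)^{1/2}\le\frac d\Delta+\Big(M\sum_i\tau_i'\Big)^{1/2}.$$
Taking the infimum over $\tau'$ and using $\Delta^{-2}\le\rho^*$ gives $F_M^2\le4M\rho^*$. Together with (13), this proves the lemma. ∎

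## Appendix E. Proof of Theorem 5

In round $k$, write $\hat\Delta_x=\hat\theta(\hat x)-\hat\theta(x)$.

**Correctness.** Condition on the history up to step 4 of round $k$. For $x\ne\hat x$, the error
$$\xi_x=\big(\tilde\theta(\hat x)-\tilde\theta(x)\big)-\big(\theta(\hat x)-\theta(x)\big)$$
is a centered Gaussian. Since $\tau$ is feasible for $\hat\theta$, its variance is at most $\hat\Delta_x^2/(32\beta_k)$. Call the verification *accurate* if $|\xi_x|\le\hat\Delta_x/4$ for all $x\ne\hat x$. It is inaccurate with probability at most
$$2^{d+1}e^{-\beta_k}\le16^{-k}\delta.$$

If step 5 accepts, then $\tilde\theta(\hat x)-\tilde\theta(x)\ge\hat\Delta_x/2$ for all $x$. If the verification is also accurate, then $\theta(\hat x)-\theta(x)\ge\hat\Delta_x/4>0$ for all $x\ne\hat x$, so $\hat x=x^*$. The probability of a wrong output is thus at most $\sum_k16^{-k}\delta<\delta$. Almost sure termination is shown next.

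**Number of rounds.** Call round $k$ *good* if $\|\hat\theta-\theta\|_1\le2^{-k}$. By a union bound over sign vectors, its conditional probability of not being good is at most
$$2^d\exp\Big(-\frac{n_k4^{-k}}{2d}\Big)\le16^{-k}d^{-3}.\tag{14}$$

Suppose that a good round passes step 2. Then $|\theta(\hat x)-\theta(x)-\hat\Delta_x|\le\hat\Delta_x/8$ for all $x\ne\hat x$. Consequently,
$$\hat x=x^*\qquad\text{and}\qquad\rho^*(\mathcal X,\hat\theta)\le(9/8)^2\rho^*.\tag{15}$$
If its verification is accurate, then $\tilde\theta(\hat x)-\tilde\theta(x)\ge5\hat\Delta_x/8$. In that case $\hat x$ is the unique maximizer in step 5, and the algorithm stops.

Let $k_0$ be the least $k\ge1$ with $2^{-k}\le\Delta/9$. Then $4^{k_0}=O(\max\{1,\Delta^{-2}\})=O(\rho^*)$. Every good round $k\ge k_0$ passes step 2, because $\hat\Delta\ge\Delta-2^{-k}\ge8\cdot2^{-k}$. So each round $k\ge k_0$ ends the run with conditional probability at least $7/8$. The index $k_{\mathrm{end}}$ of the last round therefore satisfies
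$$\mathbb P(k_{\mathrm{end}}\ge k_0+j)\le8^{-j},\qquad\mathbb E[k_{\mathrm{end}}]=O(\log(2\rho^*)).\tag{16}$$
Together with Lemmas 6 and 7, this gives the bound on $\mathbb E[Q]$.

**Number of samples.** Step 1 of round $k$ and the rounding in step 4 use $O(d^2(d+k)4^k)$ samples. By (16), their expected total is
$$O\big(\rho^*d^2(d+\log\rho^*)\big).\tag{17}$$
It remains to bound the expected sum of $32\beta_k\sum_i\tau_i$ over the rounds that pass step 2.

In a good round, (15) and Lemma 7 give $\sum_i\tau_i=O(\alpha\rho^*)$. A good round that passes step 2 ends the run with conditional probability at least $1/2$. Hence round $k$ is reached, is good and passes step 2 with probability at most $2\mathbb P(k_{\mathrm{end}}=k)$. These rounds contribute
$$O\big(\alpha\rho^*(d+\mathbb E[k_{\mathrm{end}}]+\log(1/\delta))\big).\tag{18}$$

In any round that passes step 2, the constant allocation $d/\hat\Delta^2$ is feasible for $\hat\theta$. Lemma 7 therefore gives
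$$\sum_i\tau_i\le12\sqrt d\cdot\frac{d^2}{\hat\Delta^2}\le d^34^k.$$
By (14), the rounds that are not good contribute at most
$$\sum_{k\ge1}32\beta_k4^{-k}=O(d+\log(1/\delta)).\tag{19}$$
Adding (17), (18) and (19), and using $\rho^*\ge1$ and $\alpha\le2\sqrt d$, proves the theorem. ∎
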